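# A Chow–Liu theorem for structured variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variational inference fits a graphical model to a posterior by minimizing the reverse Kullback–Leibler divergence. Guarantees are available when the graph is empty or is a prescribed star. On deeper trees the convexity behind them is lost, and the objective gives no rule for choosing the tree. We treat all trees at once, for strongly log-concave and log-smooth targets with condition number $\kappa$. We prove that the Pythagorean identity underlying the Chow–Liu algorithm survives reversal of the divergence, up to powers of $\kappa$ and with no dependence on dimension, depth or degree. The optimal variational error on any tree is therefore determined, within a factor $O(\kappa^2)$ on each side, by a sum of conditional mutual informations. The Chow–Liu approximation is $O(\kappa^4)$-optimal among all distributions on all trees. We also give a polynomial-time algorithm that selects a tree and fits a distribution on it with error $O(\kappa^4)\,\mathsf{OPT}+\varepsilon d$, using $\mathrm{poly}(\kappa/\varepsilon)\log d$ gradient evaluations. The comparison must lose a power of $\kappa$, and it fails for Bayesian networks of bounded degree.

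## 1 Introduction

Let $\pi\propto e^{-V}$ be a posterior distribution on $\mathbb R^d$. Variational inference (VI) replaces $\pi$ by a tractable distribution $\mu$ for which $\mathsf{KL}(\mu\|\pi)$ is small (Blei et al., 2017). Mean-field VI takes $\mu$ to be a product measure. Structured VI, which goes back to Saul and Jordan (1995), fixes a tree $T$ on the variables and considers
$$
\mathsf{OPT}(T):=\inf_{\mu\in\mathcal C_T}\mathsf{KL}(\mu\|\pi),\tag{SVI}
$$
where $\mathcal C_T$ consists of all distributions that are Markov on $T$.

Sheng, Wu, Zhu, Chewi and Pooladian (2025) asked when (SVI) is accurate and whether it can be solved in polynomial time. They obtained answers for a prescribed star, assuming log-concavity and a dominance condition on the root. They also explained that their convex reformulation does not extend to deeper trees. In applications there is a further difficulty, because the tree itself has to be chosen. This leads to two questions.

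(a) **Which trees are accurate?** Can $\mathsf{OPT}(T)$ be bounded from above and below by the same explicit quantity?

(b) **Can a good tree be found?** Can an efficient algorithm return a tree, and a distribution on it, that competes with every distribution on every tree?

For the forward divergence $\mathsf{KL}(\pi\|\mu)$, Chow and Liu (1968) answered both questions. That divergence splits over the edges, so the best fit matches the edge marginals of $\pi$, and the best tree is a maximum spanning tree for mutual information. The reverse divergence does not split in this way: $\int V\,d\mu$ couples the transition kernels of $\mu$ along arbitrarily long paths. We show that the Chow–Liu theory nevertheless carries over, at a price that depends only on the condition number.

### 1.1 Contributions

Throughout, $V$ is $C^2$ and satisfies
$$
0\prec\alpha I\preceq\nabla^2V\preceq\beta I,\qquad \kappa:=\beta/\alpha.\tag{LC}
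$$
We impose no dominance, sparsity or weak-dependence condition on $\pi$, and no regularity on the competitors $\mu$.

**A Pythagorean theorem for the reverse divergence.** Let $\pi_T\in\mathcal C_T$ have the same edge marginals as $\pi$, and let $\mathsf N_T=\mathsf{KL}(\pi\|\pi_T)$. Theorem 2.1 shows that, for every $\mu\in\mathcal C_T$,
$$
\kappa^{-2}\bigl(\mathsf N_T+\mathsf L_T(\mu)\bigr)\lesssim\mathsf{KL}(\mu\|\pi)\lesssim\kappa^2\,\mathsf N_T+\kappa^5\,\mathsf L_T(\mu),
$$
where $\mathsf L_T(\mu)$ is a sum of divergences on single nodes and edges. The nodes may carry vectors of any dimension. This answers (a), and it shows that the Chow–Liu approximation is $O(\kappa^4)$-optimal for the variational objective.

**Selecting and fitting the tree.** Theorem 3.1 answers (b) with the same factor. The algorithm returns an explicit member of the variational family. For a fixed additive error per coordinate, it needs a number of gradient evaluations that is logarithmic in $d$. It also applies to any prescribed tree.

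**Going beyond trees.** Proposition 4.1 gives Bayesian networks of bounded degree, with $\kappa=9$, on which the optimal forward error is $O(\log d)$ and the optimal reverse error is $d^{\Omega(1)}$. Log-concavity and sparsity alone therefore do not imply the comparison.

### 1.2 Related work

**Variational inference for log-concave targets.** The closest work is Sheng et al. (2025a), described above, which extends the mean-field error bound of Lacker et al. (2024). Both papers bound the error from above by squared Hessian entries on the missing edges. That criterion is not necessary for accuracy (Section 2.3). Mean-field algorithms are analyzed by Arnese and Lacker (2024), Lavenant and Zanella (2024) and Jiang et al. (2025).

Bouchard-Côté and Jordan (2009) study the cost of optimizing structured objectives on a given subgraph, and Plummer (2026) studies the bias of functionals under a given family. Cosson and Shah (2021) prove approximation ratios for the tree-reweighted bound on discrete log-partition functions, which is a different objective. We know of no earlier dimension-free guarantee for choosing the tree in (SVI).

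**The Chow–Liu algorithm.** Finite-sample results in forward divergence include Bhattacharyya et al. (2021) for discrete variables and Liu et al. (2011) for continuous ones. Like the latter, we use kernel estimates of the pair marginals.

**Triangular transport.** Expanding relative entropy along a monotone or triangular map is a method of Talagrand (1996), Cordero-Erausquin (2002) and Bogachev et al. (2005). Ascolani et al. (2024) use it to prove approximate tensorization of entropy under (LC). Transport inequalities for Markov chains are classically proved under contraction assumptions (Marton, 1996; Djellout et al., 2004). The kernels of $\pi_T$ need not contract, and our main argument is designed to do without this.

### 1.3 Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Dependence on $\kappa$ is always displayed. For sets of variables $A,B$, the marginal of $\mu$ on $A$ is $\mu_A$, and the conditional law of $z_A$ given $z_B=x$ is $\mu_{A|B}(x)$. Differential entropy is denoted by $h$, mutual information by $I$, and the quadratic Wasserstein distance by $W_2$. The vector $Z$ always has law $\pi$.

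## 2 A theory for all trees

Partition the coordinates into blocks $z_v\in\mathbb R^{d_v}$, and let $T$ be a forest on the block indices. Root each component, and give all the roots an artificial parent $o$ with $d_o=0$. Then $\mathcal C_T$ consists of the laws
$$
\mu(dz)=\prod_{v\ne o}\mu_{v|\mathrm{pa}(v)}(z_{\mathrm{pa}(v)})(dz_v).
$$
Order the nodes by increasing depth, breaking ties arbitrarily. Proofs for this section are in Appendix A.

### 2.1 A Pythagorean theorem for the reverse divergence

Let $\pi_T\in\mathcal C_T$ have kernels $\pi_{v|\mathrm{pa}(v)}$. By the chain rule,
$$
\mathsf N_T:=\mathsf{KL}(\pi\|\pi_T)=\sum_v I(Z_v;Z_{<v}\mid Z_{\mathrm{pa}(v)})=\sum_vh(Z_v)-h(Z)-\sum_{uv\in T}I(Z_u;Z_v).\tag{1}
$$
The classical Pythagorean identity states that, for $\mu\in\mathcal C_T$,
$$
\mathsf{KL}(\pi\|\mu)=\mathsf N_T+\sum_v\int\mathsf{KL}\bigl(\pi_{v|\mathrm{pa}(v)}(x)\,\|\,\mu_{v|\mathrm{pa}(v)}(x)\bigr)\,\pi_{\mathrm{pa}(v)}(dx).\tag{2}
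$$
For the reverse direction, define the local error
$$
\mathsf L_T(\mu):=\sum_v\Bigl\{\mathsf{KL}(\mu_v\|\pi_v)+\int\mathsf{KL}\bigl(\mu_{v|\mathrm{pa}(v)}(x)\,\|\,\pi_{v|\mathrm{pa}(v)}(x)\bigr)\,\mu_{\mathrm{pa}(v)}(dx)\Bigr\}.
$$

**Theorem 2.1 (Reverse Pythagorean theorem).** *Assume (LC). For every forest $T$ and every $\mu\in\mathcal C_T$,*
$$
\kappa^{-2}\bigl(\mathsf N_T+\mathsf L_T(\mu)\bigr)\;\lesssim\;\mathsf{KL}(\mu\|\pi)\;\lesssim\;\kappa^2\,\mathsf N_T+\kappa^5\,\mathsf L_T(\mu).
$$

The variational objective thus separates into an error due to the tree and an error due to the fit. The second involves only node and edge marginals. All three quantities are invariant under invertible linear maps of the individual blocks, so $\kappa$ may be computed after any block-diagonal preconditioning.

We briefly describe the proof. All laws are realized as triangular images of one Gaussian vector, and we compare both the values and the diagonal derivatives of these maps. For the lower bound, we replace the possibly irregular kernels of $\mu$ by solutions of local star problems, one at each node.

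For the upper bound, we must prevent errors from growing down the tree. Under $\pi$, changing $z_v$ by $\delta$ moves all descendants of $v$ by a total mean squared distance of at most $\kappa|\delta|^2$. A single level may amplify the change, but the average over $r\gg\kappa$ levels is small. We compare $\mu$ with $\pi$ on windows of $r$ levels and average over the position of the window.

### 2.2 Approximation quality and the choice of tree

Since $\mathsf L_T(\pi_T)=0$, the theorem determines the optimal error.

**Corollary 2.2 (Two-sided approximation guarantee).** *Under (LC), every forest satisfies*
$$
\kappa^{-2}\,\mathsf N_T\lesssim\mathsf{OPT}(T)\le\mathsf{KL}(\pi_T\|\pi)\lesssim\kappa^2\,\mathsf N_T .
$$

By (1), minimizing $\mathsf N_T$ is the same as maximizing a sum of edge weights.

**Corollary 2.3 (Variational Chow–Liu theorem).** *Assume (LC). Let $\mathcal F$ be any collection of forests on the given nodes, and let $\widehat T\in\mathcal F$ maximize $\sum_{uv\in T}I(Z_u;Z_v)$. Then*
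$$
\mathsf{KL}(\pi_{\widehat T}\|\pi)\lesssim\kappa^4\min_{T\in\mathcal F}\ \inf_{\mu\in\mathcal C_T}\mathsf{KL}(\mu\|\pi).
$$

For example, $\mathcal F$ may consist of all spanning trees, of all forests with a given number of edges, or of all stars. The last choice selects the root for star-structured VI. The guarantee is multiplicative, so it is most informative when the posterior is much closer to some tree than to a product measure.

### 2.3 Examples

**Stars.** For a star with root $1$, which may be a block of global variables,
$$
\mathsf N_T=\sum_{j\ge2}h(Z_j\mid Z_1)-h(Z_{-1}\mid Z_1).
$$
For bounded $\kappa$, the star approximation is accurate if and only if this quantity is small.

The Hessian criterion has no such converse. Take $V(z)=\frac12|z|^2+\frac1{4\omega^2}\cos(\omega(z_2+z_3))$ and let $\omega\to\infty$. Then $\kappa\le3$ and the variational error tends to zero, while the mean square of $\partial_{23}V$ tends to $1/32$.

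A scalar root can account for only a bounded amount of dependence.

**Lemma 2.4.** *Under (LC), every coordinate $v$ satisfies $\sum_{u\ne v}I(Z_u;Z_v)\le\frac\kappa2\log\kappa$.*

Suppose that $\kappa$ is bounded and the mean-field error is of order $d$. By (1) and Corollary 2.2, every star with a scalar root then has error of order $d$ too. A deep tree can have zero error in this situation, as it does for an autoregressive chain.

**Gaussian posteriors.** If $\pi$ is Gaussian with correlation matrix $R$ and the nodes are scalar, then
$$
\mathsf N_T=\tfrac12\sum_{uv\in T}\log(1-R_{uv}^2)-\tfrac12\log\det R .
$$
The lower bound in Corollary 2.2 holds against non-Gaussian competitors as well.

Gaussians also show that a power of $\kappa$ is necessary. For the empty forest and $\pi=\mathcal N(0,\Sigma)$,
$$
2\mathsf N_T=\sum_i\log\Sigma_{ii}-\log\det\Sigma,\qquad 2\,\mathsf{OPT}(T)=\sum_i\log(\Sigma^{-1})_{ii}+\log\det\Sigma .
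$$
Take $\Sigma=I+(\kappa-1)\mathbf 1\mathbf 1^\top/d$ and let $d\to\infty$. These quantities tend to $\kappa-1-\log\kappa$ and $\log\kappa-1+1/\kappa$, respectively. Replacing $\Sigma$ by its inverse exchanges them. Hence neither factor $\kappa^2$ in Corollary 2.2 can be replaced by $o(\kappa/\log\kappa)$.

## 3 Computational guarantees

In this section the nodes are scalar, $d\ge2$, and we rescale so that $\alpha=1$. The algorithm can evaluate $\nabla V$, and running time is counted in real arithmetic. It starts from a point $x_0$ with $|x_0-\arg\min V|^2\le d$. From an initial distance $R$, gradient descent finds such a point in $O(\kappa\log(2+R^2/d))$ steps.

By Theorem 2.1, it is enough to estimate pair marginals accurately on average. Langevin chains whose length does not depend on $d$ achieve this. They may be inaccurate on a few coordinates, so we limit the number of edges that can meet any one coordinate.

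Given $\varepsilon\in(0,1)$, a small universal $c>0$ and a large universal $C$, set
$$
\zeta=\frac{c\varepsilon}{\kappa^5},\quad \Delta=\Bigl\lceil\frac{\kappa^4}{c\varepsilon}\Bigr\rceil,\quad s=\frac\zeta\kappa,\quad\theta=\frac{\zeta s}\Delta,\quad \eta=\frac\theta{11\kappa^2},\quad n=\bigl\lceil C(\theta^{-2}+\theta^{-1}\log d)\bigr\rceil .
$$

**Algorithm 1.**

1. Run $n$ independent chains $x\leftarrow x-\eta\nabla V(x)+\sqrt{2\eta}\,\mathcal N(0,I)$ from $x_0$, for $\lceil\eta^{-1}\log(4/\sqrt\theta)\rceil$ steps each. Call the endpoints $x^1,\dots,x^n$.
2. Let $\widehat\pi=\frac1n\sum_i\mathcal N(x^i,sI)$. Compute the mutual information of each pair of coordinates under $\widehat\pi$, to accuracy $\zeta$.
3. With these weights, find a spanning tree $\widehat T$ of maximum degree at most $\Delta+1$ that weighs at least as much as every spanning tree of maximum degree at most $\Delta$.
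4. Return $\widehat T$ and $\widehat\mu=\widehat\pi_{\widehat T}$.

Step 3 takes polynomial time by the theorem of Singh and Lau (2015). Each kernel of $\widehat\mu$ is an explicit mixture of $n$ Gaussians. Sampling from $\widehat\mu$ or evaluating its density takes $O(nd)$ operations.

**Theorem 3.1 (Selecting and fitting a tree).** *Assume (LC). Algorithm 1 uses $\mathrm{poly}(\kappa/\varepsilon)\log d$ gradient evaluations and $\mathrm{poly}(d,\kappa,1/\varepsilon)$ time. With probability at least $0.9$, its output $\widehat\mu\in\mathcal C_{\widehat T}$ satisfies*
$$
\mathsf{KL}(\widehat\mu\|\pi)\le C'\kappa^4\min_T\mathsf{OPT}(T)+\varepsilon d,
$$
*where $C'$ is universal and the minimum is over all forests.*

*If a forest $T$ is prescribed, replace Step 3 by deleting from $T$ every edge that meets a vertex of degree greater than $\Delta$. Then $\widehat\mu\in\mathcal C_T$, and the same guarantee holds with $\mathsf{OPT}(T)$.*

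Taking $\varepsilon=\varepsilon'/d$ gives total additive error $\varepsilon'$ in polynomial time. If Step 1 is replaced by exact samples from $\pi$, the proof shows that an ordinary maximum spanning tree suffices in Step 3. We have not optimized the polynomial exponents. The proof is in Appendix B.

## 4 Going beyond trees

For a directed acyclic graph $G$, let $\mathcal C_G$ be the family of Bayesian networks on $G$. The forward identity (2) holds for every such graph. Its reverse counterpart does not.

**Proposition 4.1.** *There is a universal $c>0$ with the following property. For arbitrarily large $d$, there are a Gaussian $\pi$ on $\mathbb R^d$ with $\kappa\le9$ and a directed acyclic graph $G$, with in-degrees and out-degrees at most $100$, such that*
$$
\inf_{\mu\in\mathcal C_G}\mathsf{KL}(\pi\|\mu)\lesssim\log d,\qquad\inf_{\mu\in\mathcal C_G}\mathsf{KL}(\mu\|\pi)\gtrsim d^{\,c}.
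$$

In the example, given in Appendix C, weak dense interactions stabilize one collective direction. Dropping them is cheap in forward divergence. Without them the direction is unstable, and no choice of local kernels repairs this cheaply.

We leave two questions open. One is whether Corollary 2.2 extends to decomposable graphs with overlapping separators. The other is its correct power of $\kappa$, which lies between $1$ and $2$.

## Appendix A. Proofs from Section 2

Rescale so that $\alpha=1$ and $\beta=\kappa$. Call a probability density $e^{-W}$ *regular* if $W-\frac12|\cdot|^2$ and $\frac\kappa2|\cdot|^2-W$ are both convex. Products and conditionals of regular densities are regular. So are marginals: the first convexity is preserved by Prékopa's theorem, and the second by Hölder's inequality.

### A.1 A distance between triangular maps

Let $\mathcal P$ be the class of absolutely continuous laws with finite second moment. Fix an order of the coordinates and a standard Gaussian vector $\xi$. Write $\gamma$ and $\Phi$ for the standard normal density and distribution function.

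The *realization* $X$ of $\lambda\in\mathcal P$ is its Knothe–Rosenblatt construction from $\xi$. That is, if $\lambda^m$ is the conditional density of coordinate $m$ given $X_{<m}$, then $X_m$ is the $\Phi(\xi_m)$-quantile of $\lambda^m$. Put
$$
\dot X_m:=\gamma(\xi_m)/\lambda^m(X_m).
$$
This is almost surely the derivative of $X_m$ in $\xi_m$.

For laws $\lambda,\nu\in\mathcal P$ with realizations $X,Y$, and a set $S$ of coordinates, define
$$
\varrho_S(\lambda,\nu)^2:=\sum_{m\in S}\mathbb E\Bigl[(X_m-Y_m)^2+\min\bigl\{1,\log^2(\dot X_m/\dot Y_m)\bigr\}\Bigr].
$$
We omit $S$ when it contains all coordinates. Since all laws use the same $\xi$, each $\varrho_S$ is symmetric and satisfies the triangle inequality.

Two further properties follow from the construction. First, $\varrho^2$ is additive over product measures, even if the coordinates of the factors are interleaved. Second, let $B$ be a block of consecutive coordinates, and let $\lambda^B$ and $\nu^B$ be its conditional laws given $X_{<B}$ and $Y_{<B}$, respectively. Then
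$$
\varrho_B(\lambda,\nu)^2=\mathbb E\,\varrho(\lambda^B,\nu^B)^2.\tag{3}
$$

When $\nu=e^{-W}$ is regular, also define
$$
D(\lambda,\nu):=h(\nu)-h(\lambda)+\mathbb E\langle\nabla W(Y),X-Y\rangle,\qquad J(\lambda,\nu):=\tfrac12\mathbb E|X-Y|^2+D(\lambda,\nu).
$$
These may equal $+\infty$.

**Lemma A.1.** *Let $\lambda\in\mathcal P$, and let $\nu,\nu'$ be regular.*

(i) *$D(\lambda,\nu)\ge0$, and*
$$
\tfrac13\varrho(\lambda,\nu)^2\le J(\lambda,\nu)\le\mathsf{KL}(\lambda\|\nu)\le\tfrac\kappa2\mathbb E|X-Y|^2+D(\lambda,\nu)\le\kappa J(\lambda,\nu).
$$

(ii) *$D(\lambda,\nu')\lesssim\sqrt\kappa\,\bigl(D(\lambda,\nu)+\varrho(\nu,\nu')^2\bigr)$. In particular, $\mathsf{KL}(\nu\|\nu')\lesssim\kappa\,\varrho(\nu,\nu')^2$.*

(iii) *For a partition into consecutive blocks, $D(\lambda,\nu)=\sum_B\mathbb E\,D(\lambda^B,\nu^B)$, and*
$$
\sum_B\mathsf{KL}(\lambda_B\|\nu_B)\le\kappa J(\lambda,\nu).
$$

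Part (i) is the transport expansion cited in Section 1.2. It includes Talagrand's inequality $W_2^2(\lambda,\nu)\le2\,\mathsf{KL}(\lambda\|\nu)$. After reordering the coordinates, (iii) gives
$$
\sum_B\mathsf{KL}(\lambda_B\|\nu_B)\le\kappa\,\mathsf{KL}(\lambda\|\nu)\tag{4}
$$
for any disjoint blocks. This is a subadditivity inequality of the type studied by Carlen and Cordero-Erausquin (2009).

*Proof.* Consider dimension one first. Write the Stieltjes measure of the increasing map $\xi\mapsto X$ as $dX=\dot X\,d\xi+dX^{\rm s}$, where $dX^{\rm s}$ is singular. The function $\gamma/\dot Y=\nu(Y)$ has derivative $-W'(Y)\gamma$. Integration by parts gives
$$
\mathbb E[W'(Y)X]=\int\frac\gamma{\dot Y}\,dX,\qquad\mathbb E[W'(Y)Y]=1.
$$
To justify it, subtract from $X$ its value at the point where $W'(Y)=0$, and apply Tonelli's theorem on each side of that point. Also $h(\nu)-h(\lambda)=-\mathbb E\log(\dot X/\dot Y)$. With $\phi(u)=e^u-1-u$, we obtain
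$$
D(\lambda,\nu)=\mathbb E\,\phi\Bigl(\log\frac{\dot X}{\dot Y}\Bigr)+\int\frac\gamma{\dot Y}\,dX^{\rm s}.\tag{5}
$$

In general dimension, $\xi_{\le m}$ and $Y_{\le m}$ determine each other. Differentiating the marginal density of $Y_{\le m}$ gives
$$
\mathbb E[\partial_mW(Y)\mid\xi_{\le m}]=-(\log\nu^m)'(Y_m).
$$
The difference $X_m-Y_m$ depends only on $\xi_{\le m}$. The chain rule for entropy therefore yields
$$
D(\lambda,\nu)=\sum_m\mathbb E\,D(\lambda^m,\nu^m).\tag{6}
$$

For (i), use (5), (6) and $\min\{1,u^2\}\le3\phi(u)$ to get $D\ge0$ and $\varrho^2\le3J$. The remaining inequalities follow from regularity and the identity
$$
\mathsf{KL}(\lambda\|\nu)=D(\lambda,\nu)+\mathbb E\bigl[W(X)-W(Y)-\langle\nabla W(Y),X-Y\rangle\bigr].
$$

For (ii), by (6) it suffices to work in dimension one. Let $U$ realize $\nu'$. By Caffarelli's (2000) contraction theorem, the monotone map from $\gamma$ to a regular density has derivative in $[\kappa^{-1/2},1]$. Thus $t=\log(\dot Y/\dot U)$ satisfies $|t|\le\frac12\log\kappa$. In particular, the singular term in (5) grows by at most a factor $\sqrt\kappa$ when $\nu$ is replaced by $\nu'$.

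It remains to check that, for every real $u$,
$$
\phi(u+t)\lesssim\sqrt\kappa\,\bigl(\phi(u)+\min\{1,t^2\}\bigr).
$$
If $|u|\ge1$, then $\phi(u+t)\le\sqrt\kappa\,e^u+|u|+|t|\lesssim\sqrt\kappa\,\phi(u)$. If $|u|<1$, then
$$
\phi(u+t)\le e^{|u+t|}\min\{1,(u+t)^2\}\lesssim\sqrt\kappa\,\bigl(u^2+\min\{1,t^2\}\bigr),
$$
and $u^2\le3\phi(u)$. This proves the first claim of (ii). The second follows by taking $\lambda=\nu$ and using (i).

For (iii), grouping the terms of (6) shows that $D$, and hence $J$, is additive over consecutive blocks. We have $\lambda_B=\mathbb E\lambda^B$ and $\nu_B=\mathbb E\nu^B$. Joint convexity of relative entropy and (i) give
$$
\mathsf{KL}(\lambda_B\|\nu_B)\le\mathbb E\,\mathsf{KL}(\lambda^B\|\nu^B)\le\kappa\,\mathbb E\,J(\lambda^B,\nu^B).
$$
Sum over $B$. ∎

### A.2 Local star problems

The next lemma concerns the conditional mean-field problem in the dynamic program of Sheng et al. (2025a). A Lipschitz bound for its solution in $W_2$ is due to Sheng et al. (2025b). We need a bound that also controls derivatives.

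**Lemma A.2.** *Let $\nu=e^{-W}$ be a regular density of blocks $(x,z_1,\dots,z_k)$, and let $\nu(x)$ be the conditional law of $z$ given $x$. Then $\mathsf{KL}(\cdot\|\nu(x))$ has a minimizer $q(x)=\bigotimes_cq_c(x)$ among product laws, and its factors are regular. For every product law $\lambda\in\mathcal P$ and all $x,y$,*
$$
J(\lambda,q(x))\le\mathsf{KL}(\lambda\|\nu(x)),\qquad J(q(x),q(y))\le\tfrac{\kappa-1}2|x-y|^2.\tag{7}
$$
*In particular, treating $z$ as a single block,*
$$
J(\nu(x),\nu(y))\le\tfrac{\kappa-1}2|x-y|^2.\tag{8}
$$

*Proof.* Product laws form a weakly closed set, and relative entropy has weakly compact sublevel sets, so a minimizer exists. Minimizing over one factor with the others fixed gives
$$
q_c(x)(z_c)\propto\exp\Bigl(-\int W(x,z)\,q_{-c}(x)(dz_{-c})\Bigr).\tag{9}
$$
Hence each factor is regular.

Set $F_x(\lambda)=\int W(x,\cdot)\,d\lambda-h(\lambda)$. Let $X,Y$ realize $\lambda,q(y)$, and put $g=\mathbb E\nabla_xW(y,Y)$. Both $X_c$ and $Y_c$ depend only on $\xi_c$. By (9),
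$$
\mathbb E[\nabla_{z_c}W(y,Y)\mid\xi_c]=-\nabla\log q_c(y)(Y_c).
$$
Strong convexity of $W$ between $(y,Y)$ and $(x,X)$ therefore gives
$$
F_x(\lambda)-F_y(q(y))\ge\langle g,x-y\rangle+\tfrac12|x-y|^2+J(\lambda,q(y)).
$$
For $x=y$, the left side is at most $\mathsf{KL}(\lambda\|\nu(x))$. This proves the first inequality in (7). For the second, take $\lambda=q(x)$ and use
$$
F_x(q(x))\le F_x(q(y))\le F_y(q(y))+\langle g,x-y\rangle+\tfrac\kappa2|x-y|^2.
$$
The second inequality also shows that $q$ is continuous in $W_2$, so it is a measurable kernel. ∎

### A.3 The lower bound in Theorem 2.1

Order the coordinates by the order of the nodes. Let $X,Y$ realize $\mu,\pi$, and write
$$
A_v=\mu_{v|\mathrm{pa}(v)}(X_{\mathrm{pa}(v)}),\qquad B_v=\pi_{v|<v}(Y_{<v})
$$
for the conditional laws of block $v$ along the two realizations. Let $\mathrm{ch}(p)$ be the set of children of $p$. Sums over $p$ include $o$.

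We may assume $K:=\mathsf{KL}(\mu\|\pi)<\infty$, which implies $\mu\in\mathcal P$. By (3) and Lemma A.1(i),
$$
\sum_v\mathbb E\,\varrho(A_v,B_v)^2\le3K,\qquad\mathbb E|X-Y|^2\le2K.\tag{10}
$$

The stars $\{p\}\cup\mathrm{ch}(p)$ with $p$ at even depth are disjoint, as are those with $p$ at odd depth. Apply (4) to each family, and then the chain rule on each star, to get
$$
\sum_p\mathbb E\,\mathsf{KL}\bigl(\mu_{\mathrm{ch}(p)|p}(X_p)\,\|\,\pi_{\mathrm{ch}(p)|p}(X_p)\bigr)\le2\kappa K.\tag{11}
$$
Applying (4) inside each term of (11) bounds the kernel terms of $\mathsf L_T(\mu)$ by $2\kappa^2K$. The node terms sum to at most $\kappa K$, again by (4). Thus $\mathsf L_T(\mu)\le3\kappa^2K$.

To bound $\mathsf N_T$, apply Lemma A.2 to each marginal $\pi_{\{p\}\cup\mathrm{ch}(p)}$. This gives a regular kernel $q_v$ for each $v\ne o$. Since $\mu$ is Markov, $\mu_{\mathrm{ch}(p)|p}(X_p)=\bigotimes_{v\in\mathrm{ch}(p)}A_v$. By (7), (10) and (11),
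$$
\sum_v\mathbb E\,\varrho\bigl(A_v,q_v(X_{\mathrm{pa}(v)})\bigr)^2\le6\kappa K,\qquad
\sum_v\mathbb E\,\varrho\bigl(q_v(X_{\mathrm{pa}(v)}),q_v(Y_{\mathrm{pa}(v)})\bigr)^2\le3\kappa K.
$$
Together with (10), the triangle inequality gives
$$
\sum_v\mathbb E\,\varrho\bigl(B_v,q_v(Y_{\mathrm{pa}(v)})\bigr)^2\lesssim\kappa K.
$$
Both laws in each summand are regular. Let $\nu\in\mathcal C_T$ have kernels $q_v$. By (2), the chain rule and Lemma A.1(ii),
$$
\mathsf N_T\le\mathsf{KL}(\pi\|\nu)=\sum_v\mathbb E\,\mathsf{KL}\bigl(B_v\,\|\,q_v(Y_{\mathrm{pa}(v)})\bigr)\lesssim\kappa^2K.\qquad∎
$$

### A.4 The upper bound in Theorem 2.1

Write $\mathsf N=\mathsf N_T$ and $\mathsf L=\mathsf L_T(\mu)$. We may assume $\mathsf L<\infty$. Then $\mu\in\mathcal P$, so $\varrho(\mu,\pi)<\infty$. Keep the notation $X,Y,A_v,B_v$.

Let $\Lambda_j$ be the set of nodes at depth $j$, with $\Lambda_0=\{o\}$ and $\Lambda_j=\emptyset$ for $j<0$. Let $\mathrm{de}(v)$ be the set of strict descendants of $v$, and put
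$$
P_v(x)=\pi_{\mathrm{de}(v)|v}(x).
$$
For a law $\lambda$ on block $v$, let $\lambda\ltimes P_v$ be the law obtained by drawing $z_v\sim\lambda$ and then $z_{\mathrm{de}(v)}\sim P_v(z_v)$. By (8) and (3),
$$
\varrho(P_v(x),P_v(y))^2\le\tfrac32(\kappa-1)|x-y|^2,\qquad
\varrho(\lambda\ltimes P_v,\lambda'\ltimes P_v)^2\le\tfrac32\kappa\,\varrho(\lambda,\lambda')^2.\tag{12}
$$

For $j\ge0$, define a law $H_j$ on $\mathbb R^d$ as follows. Draw the nodes of depth at most $j$ from their marginal under $\mu$. Then, independently for each $v\in\Lambda_j$, draw its descendants from $P_v(z_v)$. Define $G_j$ in the same way, with $\pi$ in place of $\mu$. Then $H_0=G_0=\pi$, and we set $H_j=G_j=\pi$ for $j<0$ as well.

**Step 1: the total cost of advancing one level.** Let $t_j=\varrho(H_j,H_{j+1})^2$. We claim that
$$
\sum_jt_j\lesssim\mathsf N+\kappa^3\mathsf L.\tag{13}
$$

Introduce three more laws on $\mathrm{de}(v)$, with all products taken over $c\in\mathrm{ch}(v)$:
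$$
Q_v(x)=\bigotimes_c\pi_{\{c\}\cup\mathrm{de}(c)|v}(x),\quad
R_v(x)=\bigotimes_c\bigl(\pi_{c|v}(x)\ltimes P_c\bigr),\quad
M_v(x)=\bigotimes_c\bigl(\mu_{c|v}(x)\ltimes P_c\bigr).
$$
The realizations of $H_j$ and $H_{j+1}$ agree through depth $j$. Hence
$$
t_j=\sum_{v\in\Lambda_j}\int\varrho(P_v(x),M_v(x))^2\,\mu_v(dx).\tag{14}
$$
By (12) and Lemma A.1(i),
$$
\varrho(R_v(x),M_v(x))^2\lesssim\kappa\sum_c\mathsf{KL}\bigl(\mu_{c|v}(x)\,\|\,\pi_{c|v}(x)\bigr).\tag{15}
$$

It remains to bound $f_v(x):=\varrho(P_v(x),R_v(x))$. We first integrate against $\pi_v$. Since $Q_v(x)$ is regular, Lemma A.1(i) gives
$$
\int\varrho(P_v,Q_v)^2\,d\pi_v\le3\Bigl[\sum_ch(Z_c,Z_{\mathrm{de}(c)}\mid Z_v)-h(Z_{\mathrm{de}(v)}\mid Z_v)\Bigr].
$$
Corresponding factors of $Q_v(x)$ and $R_v(x)$ have the same marginal on their first block $c$. Conditioning on this block by (3), and using regularity of $P_c(z_c)$, gives
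$$
\int\varrho(Q_v,R_v)^2\,d\pi_v\le3\Bigl[\sum_c\bigl(h(Z_{\mathrm{de}(c)}\mid Z_c)-h(Z_{\mathrm{de}(c)}\mid Z_c,Z_v)\bigr)\Bigr].
$$
The two brackets add up to
$$
k_v:=\sum_c\bigl(h(Z_c\mid Z_v)+h(Z_{\mathrm{de}(c)}\mid Z_c)\bigr)-h(Z_{\mathrm{de}(v)}\mid Z_v).
$$
Thus $\int f_v^2\,d\pi_v\le6k_v$. The sum over all $v$, including $o$, telescopes:
$$
\sum_vk_v=\sum_{c\ne o}h(Z_c\mid Z_{\mathrm{pa}(c)})-h(Z)=\mathsf N.
$$

To pass from $\pi_v$ to $\mu_v$, we show that $f_v$ is Lipschitz. By (12), Lemma A.1(i) and (iii), and (8),
$$
\begin{aligned}
\varrho(R_v(x),R_v(y))^2&\lesssim\kappa\sum_c\mathsf{KL}\bigl(\pi_{c|v}(x)\,\|\,\pi_{c|v}(y)\bigr)\\
&\le\kappa^2J\bigl(\pi_{\mathrm{ch}(v)|v}(x),\pi_{\mathrm{ch}(v)|v}(y)\bigr)\le\kappa^3|x-y|^2.
\end{aligned}
$$
Together with the first bound in (12), this gives $|f_v(x)-f_v(y)|^2\lesssim\kappa^3|x-y|^2$. Couple $\mu_v$ and $\pi_v$ optimally and use Talagrand's inequality to obtain
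$$
\int f_v^2\,d\mu_v\lesssim k_v+\kappa^3\,\mathsf{KL}(\mu_v\|\pi_v).
$$
Combining this with (14) and (15) proves (13).

**Step 2: averaging over windows.** Put $a_j=\varrho_{\Lambda_j}(\mu,\pi)^2$. Fix $r=\lceil9\kappa\rceil$, and for $j\in\mathbb Z$ let
$$
S_j=\Lambda_{j+1}\cup\dots\cup\Lambda_{j+r}.
$$
The realizations of $\mu$ and $H_{j+r}$ agree on $S_j$, so
$$
\varrho_{S_j}(\mu,\pi)\le\sum_{i=j}^{j+r-1}\sqrt{t_i}+\varrho_{S_j}(H_j,G_j)+\varrho_{S_j}(G_j,\pi).\tag{16}
$$

The last two terms vanish for $j\le0$. For $j>0$, the realizations of $H_j$ and $G_j$ equal $X$ and $Y$, respectively, through depth $j$. Their conditional laws below that depth are $\bigotimes_{v\in\Lambda_j}P_v(X_v)$ and $\bigotimes_{v\in\Lambda_j}P_v(Y_v)$. By (3) and (12),
$$
\varrho_{S_j}(H_j,G_j)^2\le\tfrac32\kappa\,a_j.
$$

For the last term in (16), condition on the nodes of depth at most $j$, where $G_j$ and $\pi$ have the same realization. The conditional law of $S_j$ under $G_j$ is a product of regular laws, so Lemma A.1(i) applies. For $w\in S_j$ with ancestor $v\in\Lambda_j$, let $U(w)$ consist of $v$ and the descendants of $v$ that precede $w$. Under $G_j$, the conditional law of $w$ given all earlier nodes is $\pi_{w|U(w)}$. The chain rule gives
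$$
\varrho_{S_j}(G_j,\pi)^2\le3\sum_{w\in S_j}\bigl[h(Z_w\mid Z_{U(w)})-h(Z_w\mid Z_{<w})\bigr]\le3\sum_{w\in S_j}n_w,
$$
where $n_w=I(Z_w;Z_{<w}\mid Z_{\mathrm{pa}(w)})$. The second inequality holds because $\mathrm{pa}(w)\in U(w)$.

Squaring (16) now yields
$$
\sum_{i=j+1}^{j+r}a_i\le3r\sum_{i=j}^{j+r-1}t_i+\tfrac92\kappa\,a_j+9\sum_{w\in S_j}n_w.
$$
Sum over $j\in\mathbb Z$. Every level belongs to exactly $r$ windows, and $\sum_wn_w=\mathsf N$. Hence
$$
r\,\varrho(\mu,\pi)^2\le3r^2\sum_jt_j+\tfrac92\kappa\,\varrho(\mu,\pi)^2+9r\,\mathsf N.
$$
By the choice of $r$, the middle term is at most half the left side. Using (13), we conclude that
$$
\varrho(\mu,\pi)^2\le6r\sum_jt_j+18\,\mathsf N\lesssim\kappa\mathsf N+\kappa^4\mathsf L.\tag{17}
$$

**Step 3: returning to relative entropy.** Let $C_v=\pi_{v|\mathrm{pa}(v)}(X_{\mathrm{pa}(v)})$. Both $B_v$ and $C_v$ are regular. By Lemma A.1(ii), the triangle inequality and Lemma A.1(i),
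$$
D(A_v,B_v)\lesssim\sqrt\kappa\,\bigl(D(A_v,C_v)+\varrho(C_v,B_v)^2\bigr)\lesssim\sqrt\kappa\,\bigl(\mathsf{KL}(A_v\|C_v)+\varrho(A_v,B_v)^2\bigr).
$$
Take expectations and sum, using Lemma A.1(iii) and (3). This gives $D(\mu,\pi)\lesssim\sqrt\kappa\,(\mathsf L+\varrho(\mu,\pi)^2)$. Finally, by Lemma A.1(i) and (17),
$$
\mathsf{KL}(\mu\|\pi)\le\tfrac\kappa2\,\varrho(\mu,\pi)^2+D(\mu,\pi)\lesssim\kappa^2\mathsf N+\kappa^5\mathsf L.\qquad∎
$$

### A.5 Proof of Lemma 2.4

Apply (4) to $\lambda=\pi_{-v|v}(x)$ and $\nu=\pi_{-v}$, and average over $x\sim\pi_v$. This gives
$$
\sum_{u\ne v}I(Z_u;Z_v)\le\kappa\,I(Z_{-v};Z_v)=\kappa\bigl(h(Z_v)-h(Z_v\mid Z_{-v})\bigr).
$$
A regular law on $\mathbb R$ has entropy $h(\gamma)+\mathbb E\log\dot Y$, with $\kappa^{-1/2}\le\dot Y\le1$. So the difference of entropies is at most $\frac12\log\kappa$. ∎

## Appendix B. Proofs from Section 3

We use a continuity estimate of the kind studied by Polyanskiy and Wu (2016).

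**Lemma B.1.** *Let $\nu$ be regular on $\mathbb R^k$, with $k\le2$. Let $P$ have finite second moment, and let $P^s=P*\mathcal N(0,sI)$ with $0<s\le1/\kappa$. Then*
$$
\mathsf{KL}(P^s\|\nu)+|h(P^s)-h(\nu)|\lesssim W_2^2(P,\nu)/s+\kappa s.
$$

*Proof.* Put $w=W_2(P,\nu)$ and $U=-\log\nu$. Integration by parts gives $\int|\nabla U|^2d\nu\le k\kappa$. By smoothness of $U$ along an optimal coupling,
$$
\int U\,dP^s\le h(\nu)+\sqrt{k\kappa}\,w+\tfrac\kappa2(w^2+ks).
$$

The law $\nu^s=\nu*\mathcal N(0,sI)$ is log-concave. It has entropy at least $h(\nu)$ and Fisher information at most $k\kappa$. We have $W_2(P^s,\nu^s)\le w$, and joint convexity gives $\mathsf{KL}(P^s\|\nu^s)\le w^2/(2s)$. By convexity of $-\log\nu^s$,
$$
h(P^s)=\int(-\log\nu^s)\,dP^s-\mathsf{KL}(P^s\|\nu^s)\ge h(\nu)-\sqrt{k\kappa}\,w-\frac{w^2}{2s}.
$$
Both claims follow from these two displays, since $\int U\,dP^s-h(P^s)=\mathsf{KL}(P^s\|\nu)\ge0$ and $2\sqrt\kappa\,w\le w^2/s+\kappa s$. ∎

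*Proof of Theorem 3.1.* The number of gradient evaluations is $n\lceil\eta^{-1}\log(4/\sqrt\theta)\rceil$, which has the stated form. We first identify three events, each of probability at least $29/30$.

**Langevin error.** Dalalyan and Karagulyan (2019, Theorem 1) show that, for $\eta\le2/(1+\kappa)$, the law $\lambda_t$ after $t$ steps satisfies
$$
W_2(\lambda_t,\pi)\le(1-\eta)^t\,W_2(\lambda_0,\pi)+1.65\,\kappa\sqrt{\eta d}.
$$
We have $W_2(\delta_{x_0},\pi)\le2\sqrt d$, because $\mathbb E|Z-\arg\min V|^2\le d$. With our parameters, each endpoint therefore has a law within $\sqrt{\theta d}$ of $\pi$ in $W_2$.

Couple the $x^i$ optimally and independently with $y^i\sim\pi$, and put $b_v=\frac1n\sum_i(x^i_v-y^i_v)^2$. By Markov's inequality, with probability at least $29/30$,
$$
\sum_vb_v\le30\,\theta d.\tag{18}
$$

**Sampling error.** For a set $e$ of one or two coordinates, let $w_e$ be the $W_2$ distance between $\pi_e$ and the empirical law of the $y^i_e$. In dimension at most two, Fournier and Guillin (2015, Theorem 1) give $\mathbb Ew_e^2\lesssim m_6^{1/3}n^{-1/2}$, where $m_6$ is the sixth central moment of $\pi_e$. Here $m_6\lesssim1$ by strong log-concavity.

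The quantity $w_e$ is an $n^{-1/2}$-Lipschitz function of a $1$-strongly log-concave vector. Thus $\mathbb P(w_e>\mathbb Ew_e+t)\le e^{-nt^2/2}$. By a union bound and the choice of $n$, with probability at least $29/30$,
$$
\max_ew_e^2\le\theta.\tag{19}
$$

**Computing the weights.** Draw from $\widehat\pi_e$ by taking $x^i_e+\sqrt s\,g$, with $i$ uniform and $g$ standard Gaussian. At this point,
$$
0\le-\log\widehat\pi_e-\tfrac{|e|}2\log(2\pi s)\le\log n+\tfrac12|g|^2,
$$
where $\pi$ in $2\pi s$ is the numerical constant. By Chebyshev's inequality, $O(d^2\zeta^{-2}\log^2(2n))$ draws for each $e$ estimate all the entropies $h(\widehat\pi_e)$ within $\zeta/3$, with probability at least $29/30$. So Step 2 takes polynomial time and uses no gradients.

**Local errors.** Work on the intersection of the three events, which has probability at least $0.9$. Lemma B.1 and (19) give
$$
\mathsf{KL}(\widehat\pi_e\|\pi_e)+|h(\widehat\pi_e)-h(\pi_e)|\lesssim\frac{\theta+\sum_{v\in e}b_v}s+\kappa s.
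$$
Let $\widehat I_{uv}$ be the computed weights, and let $F$ be any forest of maximum degree at most $\Delta+1$. The law $\widehat\pi_F$ has the node and edge marginals of $\widehat\pi$. By the chain rule, each kernel term in $\mathsf L_F(\widehat\pi_F)$ is at most the divergence on the corresponding edge, or on the node itself in the case of a root. Summing and using (18),
$$
\mathsf L_F(\widehat\pi_F)+\sum_{uv\in F}\bigl|\widehat I_{uv}-I(Z_u;Z_v)\bigr|\lesssim d\Bigl(\frac{\Delta\theta}s+\kappa s+\zeta\Bigr)=3\zeta d.\tag{20}
$$
With exact samples we have $b_v=0$, and (20) holds without the degree restriction.

**Removing high degrees.** Any forest $T$ has at most $2d/\Delta$ vertices of degree greater than $\Delta$. Delete the edges meeting them to obtain $T'$. By (1) and Lemma 2.4,
$$
\mathsf N_{T'}\le\mathsf N_T+\kappa^2d/\Delta.\tag{21}
$$
If $T$ is prescribed, the algorithm uses $\widehat T=T'$.

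Otherwise, let $T$ minimize $\mathsf{OPT}$. Link the components of $T'$ in a chain, using leaves and isolated vertices. Since $\Delta\ge2$, this gives a spanning tree $T''$ of maximum degree at most $\Delta$, and $\mathsf N_{T''}\le\mathsf N_{T'}$. The computed weight of $\widehat T$ is at least that of $T''$. Apply (20) to both trees.

In either case, we obtain
$$
\mathsf N_{\widehat T}\le\mathsf N_T+\kappa^2d/\Delta+O(\zeta d).
$$
Theorem 2.1, Corollary 2.2 and (20) now give
$$
\mathsf{KL}(\widehat\mu\|\pi)\lesssim\kappa^2\mathsf N_T+\kappa^4d/\Delta+\kappa^5\zeta d\lesssim\kappa^4\,\mathsf{OPT}(T)+c\,\varepsilon d.
$$
The implied constants do not depend on $c$. Choosing $c$ small completes the proof. ∎

## Appendix C. Proof from Section 4

*Proof of Proposition 4.1.* By Friedman (2008), for every sufficiently large $n$ there is a $100$-regular multigraph on $n$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{99}+1<25$. Its normalized adjacency matrix $P$ satisfies $\|P-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\le\frac14$.

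Fix a large integer $\ell$. Put $M=101^{2\ell}$, $n=\lceil CM4^\ell\rceil$ and $d=n\ell$, where $C$ is a large universal constant. Then $\ell$ and $\log d$ are comparable.

The graph $G$ has $\ell$ layers $z^1,\dots,z^\ell\in\mathbb R^n$. The parents of vertex $v$ in layer $t+1$ are its neighbors in layer $t$. Let $A=2(P-\mathbf 1\mathbf 1^\top/n)$, and let $\pi$ be the law of
$$
z^1\sim\mathcal N(0,I),\qquad z^{t+1}\mid z^{\le t}\sim\mathcal N(Az^t,I).
$$
Since $\|A\|_{\rm op}\le\frac12$, the precision matrix has spectrum in $[\frac14,\frac94]$. Since $\mathbf 1^\top A=0$, each $s_t:=\mathbf 1^\top z^t/\sqrt n$ is standard normal under $\pi$.

**Forward error.** Replacing $A$ by $2P$ gives a law $\nu\in\mathcal C_G$ with
$$
\mathsf{KL}(\pi\|\nu)=2\sum_{t<\ell}\mathbb E_\pi s_t^2\le2\ell.
$$

**Reverse error.** Let $\mu\in\mathcal C_G$ and $K=\mathsf{KL}(\mu\|\pi)$. We show that $K\gtrsim4^\ell$, and we may assume $K\le4^\ell$. All moments below are under $\mu$. Data processing and Talagrand's inequality give
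$$
(\mathbb Es_t^2)^{1/2}\le1+\sqrt{2K}.\tag{22}
$$

Let $r^t=\mathbb E[z^{t+1}\mid z^t]-2Pz^t$. The divergence from $\mathcal N(m,I)$ is at least half the squared distance between the means. The chain rule therefore gives
$$
\mathbb E\bigl|r^t+2s_t\mathbf 1/\sqrt n\bigr|^2\le2K.
$$
With (22), this yields $\mathbb E|r^t|^2\lesssim1+K$.

The coordinate $r^t_v$ is a function of the parents of $v$ in layer $t+1$. In a Bayesian network, variables with disjoint ancestral sets are independent. Hence $r^t_u$ and $r^t_v$ are independent unless $u$ and $v$ are within distance $2\ell$ in the multigraph. There are at most $M$ such $u$ for each $v$. For large $C$,
$$
\operatorname{Var}\bigl(\mathbf 1^\top r^t/\sqrt n\bigr)\le\frac Mn\,\mathbb E|r^t|^2\le\frac1{16}.
$$

Let $\sigma_t$ be the standard deviation of $s_t$. Since $\mathbb E[s_{t+1}\mid z^t]=2s_t+\mathbf 1^\top r^t/\sqrt n$, we obtain
$$
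\sigma_{t+1}\ge2\sigma_t-\tfrac14.
$$
The coordinates of the first layer are independent. By Talagrand's inequality, their vector of standard deviations is within $\sqrt{2K}$ of $\mathbf 1$. Thus $\sigma_1\ge1-\sqrt{2K/n}\ge\frac34$, and the recursion gives $\sigma_\ell\ge2^{\ell-2}$.

By (22), $K\gtrsim4^\ell$. This is at least $d^{\,c}$ for a universal $c>0$. ∎
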